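\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\partial}
\newcommand{\cS}{\mathcal S}
\newcommand{\re}{\operatorname{Re}}

\title{A short analysis of the optimal control\\ of variable-exponent subdiffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the well-posedness and weighted regularity theorem of [Li, Liu and Qiu, arXiv:2505.17678] for the optimal control of variable-exponent subdiffusion. The hypotheses are unchanged: the exponent is Lipschitz with values in $(0,1)$, the initial state is zero, and the source and target are $H^1$ in time with the spatial regularity required there. Maximal regularity follows directly from the positivity of the real part of the transformed kernel in a half-plane. The weighted estimates follow by subtracting one explicit function, so that neither a fixed-point iteration nor a weighted convolution inequality is needed, and the endpoint weight is included. For the uniform-step scheme of that work, applied to the state or adjoint equation with its exact forcing, a barrier function gives the error $O(\tau+h^2)$ in place of $O(\tau(1+|\ln\tau|)+h^2)$.
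\end{abstract}

\section{Introduction}
\subsection{Model problem}
Subdiffusion describes transport that is slowed by trapping, and its optimal control has been analyzed in detail when the exponent is constant \cite{Gun,JinLiZho}. A variable exponent allows the transport to change regime over time. We study the control problem with variable exponent proposed by Li, Liu and Qiu \cite{LLQ}.

Let $\Omega\subset\mathbb R^d$, $1\le d\le3$, be a bounded domain whose boundary is piecewise smooth with convex corners. Given a source $q$, a target $u_d$ and $\kappa>0$, the problem is
\begin{equation}\label{obj}
\min_{c\in U_{ad}}\ J(u,c)=\frac12\|u-u_d\|^2_{L^2(0,T;L^2(\Omega))}+\frac\kappa2\|c\|^2_{L^2(0,T;L^2(\Omega))},
\end{equation}
where $U_{ad}:=\{c\in L^2(0,T;L^2(\Omega)):\int_\Omega c(\bm x,t)\,d\bm x\ge0\text{ for a.e. }t\}$ and the state $u$ solves
\begin{equation}\label{state}
\p_tu-\p_t(k*\Delta u)=q+c\ \text{ in }\Omega\times(0,T],\qquad u|_{t=0}=0,\qquad u|_{\p\Omega}=0.
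\end{equation}
Here $(a*b)(t):=\int_0^ta(t-s)b(s)\,ds$ and $k(t):=t^{\alpha(t)-1}/\Gamma(\alpha(t))$. As in \cite{LLQ}, the only assumption on the exponent is that $\alpha:[0,T]\to(0,1)$ is Lipschitz. We write $\alpha_0:=\alpha(0)$.

\subsection{Main contributions}
Zheng \cite{Zheng} introduced the convolution and perturbation methods for equations whose leading term has a variable exponent, and analyzed a Caputo-type model with a three times differentiable exponent. Using the convolution method, \cite[Theorem 4.4]{LLQ} establishes the well-posedness and weighted regularity of \eqref{obj}--\eqref{state}. That proof transforms the equation and solves it by a contraction built on the complete monotonicity of Mittag-Leffler functions. It then estimates $\Delta u$, $\p_t^2u$ and $\p_t\Delta u$ by three separate absorption arguments, the last two of which use convolution inequalities with power weights. We know of no other proof of this theorem.

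We prove the full statement in Theorem \ref{thm:main}, replacing these steps by two observations.
\begin{itemize}
\item After an extension of $k$ beyond $T$, its Laplace transform satisfies $\re\hat k(s)\ge1/|s|$ in a right half-plane. This gives existence and the bounds for $\p_tu$ and $\Delta u$ at once, for the original equation.
\item For a forcing that is $H^1$ in time, $\p_tu$ is an explicit term plus a solution of the \emph{same} equation with $L^2$ forcing; see \eqref{split}. Only the explicit term needs a weight, and both weighted estimates reduce to one elementary integral.
\end{itemize}
The argument also allows a larger range of weights and bounds all norms by the data alone.

The error analysis of \cite{LLQ}, like those of \cite{QiuZhe,QLLZ} on graded meshes, combines complementary discrete kernels \cite{Liao} with a discrete Gr\"onwall inequality. We replace both by an induction with one barrier function. For the same scheme and under the same hypotheses, this removes the logarithm from \cite[Theorem 5.5]{LLQ}.

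Several ingredients come from earlier work. The kernel splitting in Lemma \ref{lem:k} is that of the perturbation method \cite{Zheng}. Positivity of the transformed kernel is a classical tool for Volterra equations \cite{GLS,Pruss}, and exponential weights are used in \cite{LLQ,Zheng}. Subtracting a singular part is a standard device, and the resulting correction $\lambda\rho*y_\lambda$ is, in other notation, the kernel estimated in \cite[(3.6)]{LLQ}. The passage of regularity from the state to the adjoint and the control follows \cite{LLQ}, which takes the projection formula \eqref{proj} from \cite{ZheWan}. Barrier functions for the L1 formula were developed in \cite{Kop,KopMen}.

In \S\ref{S:ref} we reduce the state and adjoint equations to a scalar equation, which is solved in \S\ref{S:aux}. The main theorem is proved in \S\ref{S:opt}. The numerical scheme is treated in \S\ref{S:num}, and \S\ref{S:con} contains closing comments.

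\section{Reformulation of optimal control}\label{S:ref}
\subsection{Notations and preliminaries}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and shorten $L^2(0,T;Y)$ to $L^2(Y)$, and likewise for Sobolev spaces in time. Let $(\lambda_i,\phi_i)$ be the orthonormal Dirichlet eigenpairs of $-\Delta$, with $0<\lambda_1\le\lambda_2\le\cdots$. Put $v_i:=(v,\phi_i)$, and let $\check H^s$ be the space with norm $\|v\|_{\check H^s}^2=\sum_i\lambda_i^sv_i^2$. As in \cite{LLQ}, we use the standard identifications $\check H^2=H^2\cap H^1_0$ and $\check H^s=H^s$ for $0\le s<\frac12$, with equivalent norms \cite{Jin}.

Throughout, we fix
\begin{equation}\label{theta}
\tfrac34<\gamma<1,\qquad \vartheta_0:=\tfrac12-\alpha_0(1-\gamma)\le\vartheta<\tfrac12,
\end{equation}
and set $X:=H^1(L^2)\cap L^2(\check H^2)$, with the sum of the two norms, and
\[
\|u\|_\vartheta:=\|u\|_X+\|t^\vartheta\p_t^2u\|_{L^2(L^2)}+\|t^\vartheta\p_tu\|_{L^2(\check H^2)}+\|u\|_{W^{2,1}(L^2)}+\|u\|_{W^{1,1}(\check H^2)}.
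\]
The constant $Q$ may depend on $\alpha,T,\Omega,\kappa,\gamma,\vartheta$, but not on the data, on $\lambda$, or on the mesh sizes. A bar denotes time reversal, $\bar v(t):=v(T-t)$. The kernels $\beta_a(t):=t^{a-1}/\Gamma(a)$, $a>0$, satisfy $\beta_a*\beta_b=\beta_{a+b}$ and have Laplace transform $\hat\beta_a(s)=s^{-a}$.

We use the Paley--Wiener theorem \cite[Theorem 19.2]{Rudin}: the Laplace transform maps $L^2(0,\infty;e^{-2\sigma t}dt)$ isometrically onto the space of holomorphic functions $W$ on $\re s>\sigma$ with finite squared norm $\sup_{\xi>\sigma}\frac1{2\pi}\int_{\mathbb R}|W(\xi+\mathrm i\eta)|^2d\eta$.

\begin{lemma}\label{lem:k}
We have $k=\beta_{\alpha_0}+1*\rho$ on $(0,T]$, where $|\rho(t)|\le Qt^{\alpha_0/2-1}$. In particular,
\begin{equation}\label{rho}
\rho\in L^1(0,T),\qquad |\rho|*t^{-\alpha_0}\le Qt^{-\alpha_0/2}.
\end{equation}
\end{lemma}
\begin{proof}
Write $k=\mu\beta_{\alpha_0}$. The function
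$\ln\mu=(\alpha(t)-\alpha_0)\ln t+\ln\Gamma(\alpha_0)-\ln\Gamma(\alpha(t))$
is bounded, is locally Lipschitz on $(0,T]$, and tends to $0$ as $t\to0$. Its derivative is bounded by $Q(1+|\ln t|)\le Qt^{-\alpha_0/2}$. Hence $|\mu'|\le Qt^{-\alpha_0/2}$ and $|\mu-1|\le Qt^{1-\alpha_0/2}$. Thus $(\mu-1)\beta_{\alpha_0}$ vanishes at $0$, and its derivative $\rho$ obeys the stated bound. Finally, $\beta_{\alpha_0/2}*\beta_{1-\alpha_0}=\beta_{1-\alpha_0/2}$ gives \eqref{rho}.
\end{proof}

The explicit function to be subtracted is the constant-exponent relaxation function
\[
y_\lambda(t):=E_{\alpha_0,1}(-\lambda t^{\alpha_0}),\qquad E_{a,b}(x):=\sum_{j\ge0}\frac{x^j}{\Gamma(aj+b)}.
\]
We need only the following textbook facts \cite{Jin}, whose proof we recall.

\begin{lemma}\label{lem:y}
For $\lambda>0$, the function $y_\lambda$ is absolutely continuous on $[0,T]$, and
\[
y_\lambda+\lambda\beta_{\alpha_0}*y_\lambda=1,\qquad
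|y_\lambda|\le\frac{Q}{1+\lambda t^{\alpha_0}},\qquad
|y_\lambda'|\le\frac{Q\lambda t^{\alpha_0-1}}{1+\lambda t^{\alpha_0}}.
\]
\end{lemma}
\begin{proof}
The series $y_\lambda=\sum_j(-\lambda)^j\beta_{j\alpha_0+1}$ gives the equation and $y_\lambda'=-\lambda t^{\alpha_0-1}E_{\alpha_0,\alpha_0}(-\lambda t^{\alpha_0})$. For $x\ge0$ we have Hankel's representation
$E_{\alpha_0,b}(-x)=\frac1{2\pi\mathrm i}\int e^ss^{\alpha_0-b}(s^{\alpha_0}+x)^{-1}ds$.
The contour consists of the rays $\arg s=\pm3\pi/4$, $|s|\ge1$, joined by the unit arc through $1$. On it, $|s^{\alpha_0}+x|\ge(1+x)\cos(3\pi/8)$, which gives both bounds.
\end{proof}

\subsection{Equivalent reformulation}\label{S:equiv}
The adjoint equation of \cite{LLQ} is
\begin{equation}\label{adj}
-\p_tz+\Delta\int_t^Tk(s-t)\,\p_sz(s)\,ds=u-u_d\ \text{ in }\Omega\times[0,T),\qquad z|_{t=T}=0,\qquad z|_{\p\Omega}=0.
\end{equation}
We seek solutions of \eqref{state} and \eqref{adj} in $X$, and read each equation by testing it with all the $\phi_i$. If $v\in H^1(0,T)$ and $v(0)=0$, then $k*v=1*k*v'$. For such $v$, each of the equations $v'+\lambda(k*v)'=f$ and $v'+\lambda k*v'=f$ is therefore equivalent to
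\begin{equation}\label{aux}
v+\lambda k*v=1*f\quad\text{on }(0,T).
\end{equation}
Thus \eqref{state} says that every $u_i$ solves \eqref{aux} with $\lambda=\lambda_i$ and $f=(q+c)_i$. Likewise, \eqref{adj} says that every $\bar z_i$ solves it with $\lambda=\lambda_i$ and $f=(\bar u-\bar u_d)_i$.

\section{Analysis of auxiliary equation}\label{S:aux}

\begin{theorem}\label{thm:L2}
For $\lambda>0$ and $f\in L^2(0,T)$, equation \eqref{aux} has a unique solution $v=:\cS_\lambda f$ in $L^1(0,T)$. It belongs to $H^1(0,T)$, vanishes at $0$, and satisfies
\begin{equation}\label{L2}
\|v'\|_{L^2(0,T)}+\lambda\|v\|_{L^2(0,T)}\le Q\|f\|_{L^2(0,T)}.
\end{equation}
\end{theorem}
\begin{proof}
Extend $f$ and $\rho$ by zero beyond $T$, and extend $k$ as $\beta_{\alpha_0}+1*\rho$. Then $\hat k(s)=s^{-\alpha_0}+\hat\rho(s)/s$. If $\sigma>0$ is large enough, independently of $\lambda$, then
\[
|s|\re\hat k(s)\ge\cos(\pi\alpha_0/2)\,|s|^{1-\alpha_0}-\|\rho\|_{L^1(0,T)}\ge1\qquad\text{for }\re s>\sigma.
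\]
Hence $|1+\lambda\hat k(s)|\ge1+\lambda/|s|$ in this half-plane. The function $W:=\hat f/(1+\lambda\hat k)$ is thus holomorphic there, with
\[
|W|\le|\hat f|,\qquad \lambda|W/s|\le|\hat f|.
\]
By the Paley--Wiener theorem, $W=\hat w$ for some $w$ with $e^{-\sigma t}w\in L^2(0,\infty)$. The function $v:=1*w$ has transform $W/s$, so it solves \eqref{aux}. The two bounds give \eqref{L2} with $Q=2e^{\sigma T}$.

The difference $v$ of two solutions satisfies $\|e^{-\omega t}v\|_{L^1}\le\lambda\|e^{-\omega t}k\|_{L^1}\|e^{-\omega t}v\|_{L^1}$ on $(0,T)$. Taking $\omega$ large gives $v=0$.
\end{proof}

\begin{theorem}\label{thm:weight}
Let $\lambda\ge\lambda_1$, $f\in H^1(0,T)$ and $v=\cS_\lambda f$. Then
\begin{equation}\label{split}
v'=f(0)\,y_\lambda+\cS_\lambda\tilde f,\qquad \tilde f:=f'-f(0)\,\lambda\rho*y_\lambda,\qquad \|\tilde f\|_{L^2(0,T)}\le Q\|f\|_{H^1(0,T)}.
\end{equation}
Consequently $v\in W^{2,1}(0,T)$ and, for $\gamma,\vartheta$ as in \eqref{theta},
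\begin{equation}\label{weight}
\|t^\vartheta v''\|_{L^2(0,T)}+\lambda\|t^\vartheta v'\|_{L^2(0,T)}\le Q\big(\|f\|_{H^1(0,T)}+\lambda^{1-\gamma}|f(0)|\big).
\end{equation}
\end{theorem}
\begin{proof}
Since $\lambda|y_\lambda|\le Qt^{-\alpha_0}$, \eqref{rho} gives $|\lambda\rho*y_\lambda|\le Qt^{-\alpha_0/2}\in L^2(0,T)$. This proves the bound for $\tilde f$. By Lemmas \ref{lem:k} and \ref{lem:y}, the function $w:=f(0)y_\lambda+\cS_\lambda\tilde f$ satisfies
\[
w+\lambda k*w=f(0)\big(1+1*(\lambda\rho*y_\lambda)\big)+1*\tilde f=f(0)+1*f'=f.
\]
So $1*w$ solves \eqref{aux}, and uniqueness gives $v'=w$.

By \eqref{L2}, the term $\cS_\lambda\tilde f$ contributes at most $Q\|f\|_{H^1(0,T)}$ to the left side of \eqref{weight}. For the other term, Lemma \ref{lem:y} gives $|y_\lambda'|+\lambda|y_\lambda|\le Q\lambda t^{\alpha_0-1}/(1+\lambda t^{\alpha_0})$ on $(0,T]$, where also $t^\vartheta\le Qt^{\vartheta_0}$. The substitution $x=\lambda t^{\alpha_0}$ finishes the proof:
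\[
\int_0^\infty t^{2\vartheta_0}\Big(\frac{\lambda t^{\alpha_0-1}}{1+\lambda t^{\alpha_0}}\Big)^2dt
=\frac{\lambda^{2-2\gamma}}{\alpha_0}\int_0^\infty\frac{x^{2\gamma-1}}{(1+x)^2}\,dx=Q\lambda^{2-2\gamma}.\qedhere
\]
\end{proof}

\section{Analysis of optimal control}\label{S:opt}
\subsection{Analysis of state and adjoint equations}
For $f\in L^2(L^2)$, define $\cS f:=\sum_i(\cS_{\lambda_i}f_i)\phi_i$.

\begin{theorem}\label{thm:S}
Each of the following estimates holds whenever its right side is finite:
\begin{align}
\|\cS f\|_X+\|(\cS f)(T)\|_{\check H^1}&\le Q\|f\|_{L^2(L^2)},\label{S1}\\
\|\cS f\|_{H^1(\check H^2)}&\le Q\|f\|_{L^2(\check H^2)},\label{S2}\\
\|\cS f\|_\vartheta&\le Q\big(\|f\|_{H^1(L^2)}+\|f(0)\|_{\check H^{2-2\gamma}}\big).\label{S3}
\end{align}
For $q,c,u_d\in L^2(L^2)$, the unique solutions in $X$ of \eqref{state} and \eqref{adj} are $u=\cS(q+c)$ and $z=\cS^*(u-u_d)$, where $\cS^*$ is the adjoint of $\cS$ in $L^2(L^2)$.
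\end{theorem}
\begin{proof}
Put $v_i=\cS_{\lambda_i}f_i$. Squaring \eqref{L2} and summing over $i$ gives \eqref{S1}, since $\lambda_iv_i(T)^2=2\lambda_i\int_0^Tv_iv_i'\,dt$. Summing with the factors $\lambda_i^2$ gives \eqref{S2}. Summing the squares of \eqref{weight} bounds the two weighted norms in \eqref{S3}. These bound the $W^{2,1}(L^2)$ and $W^{1,1}(\check H^2)$ norms together with \eqref{S1}, because $t^{-\vartheta}\in L^2(0,T)$. Applied to tails, the same estimates show that the series converges in the respective norms.

By \S\ref{S:equiv} and Theorem \ref{thm:L2}, the unique solutions are given by $u=\cS(q+c)$ and $\bar z=\cS(\bar u-\bar u_d)$. It remains to identify $\cS^*$. For $f,\varphi\in L^2(0,T)$, the continuous functions $(\cS_\lambda f)*\bar\varphi$ and $f*\cS_\lambda\bar\varphi$ both solve \eqref{aux} with forcing $f*\bar\varphi$, so they coincide. At $t=T$ this reads
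\[
\int_0^T(\cS_\lambda f)(t)\,\varphi(t)\,dt=\int_0^Tf(t)\,(\cS_\lambda\bar\varphi)(T-t)\,dt.
\]
Summing over the modes shows that, for $\varphi\in L^2(L^2)$, $\cS^*\varphi$ is the time reversal of $\cS\bar\varphi$.
\end{proof}

\subsection{Analysis of optimal control}

\begin{theorem}\label{thm:main}
Let $\alpha:[0,T]\to(0,1)$ be Lipschitz and let $\gamma,\vartheta$ satisfy \eqref{theta}. Assume that $q\in H^1(L^2)$, $u_d\in H^1(L^2)\cap L^2(\check H^2)$ and $q(0),u_d(T)\in\check H^{2-2\gamma}$. Then \eqref{obj}--\eqref{state} has a unique solution $(u,c)\in X\times U_{ad}$, and \eqref{adj} has a unique solution $z\in X$. With $M:=\|q\|_{L^2(L^2)}+\|u_d\|_{L^2(\check H^2)}$, they satisfy
\begin{align}
\|z\|_{H^1(\check H^2)}+\|c\|_{H^1(H^2)}&\le QM,\label{m1}\\
\|u\|_\vartheta&\le Q\big(M+\|q\|_{H^1(L^2)}+\|q(0)\|_{\check H^{2-2\gamma}}\big),\label{m2}\\
\|\bar z\|_\vartheta&\le Q\big(M+\|u_d\|_{H^1(L^2)}+\|u_d(T)\|_{\check H^{2-2\gamma}}\big).\label{m3}
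\end{align}
\end{theorem}
\begin{proof}
By \eqref{S1}, the functional $c\mapsto J(\cS(q+c),c)$ is continuous and strongly convex on $L^2(L^2)$. It therefore has a unique minimizer $c$ on the closed convex cone $U_{ad}$. Its gradient at $c$ is $\kappa c+\cS^*(u-u_d)=\kappa c+z$, so
\[
\int_0^T(\kappa c+z,v-c)\,dt\ge0\qquad\text{for all }v\in U_{ad}.
\]
In other words, $\kappa c$ is the projection of $-z$ onto $U_{ad}$. Constants are orthogonal to functions of mean zero, so this projection keeps the mean-free part and replaces the spatial mean by its positive part. Hence
\begin{equation}\label{proj}
\kappa c=\max\{0,m\}-z,\qquad m(t):=\frac1{|\Omega|}\int_\Omega z(\bm x,t)\,d\bm x.
\end{equation}

Comparison with the control $0$ gives $\sqrt\kappa\,\|c\|_{L^2(L^2)}\le\|\cS q-u_d\|_{L^2(L^2)}\le QM$. Then \eqref{S1} gives $\|u\|_X+\|u(T)\|_{\check H^1}\le QM$, and \eqref{S2}, applied to $\bar z=\cS(\bar u-\bar u_d)$, gives $\|z\|_{H^1(\check H^2)}\le QM$. Taking the positive part does not increase the $H^1(0,T)$ norm, so \eqref{proj} yields \eqref{m1}.

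Since $2-2\gamma<\frac12$, both $H^2$ and $\check H^1$ embed in $\check H^{2-2\gamma}$. Therefore
\[
\|c(0)\|_{\check H^{2-2\gamma}}+\|u(T)\|_{\check H^{2-2\gamma}}\le QM.
\]
Now \eqref{S3} with $f=q+c$ gives \eqref{m2}, and with $f=\bar u-\bar u_d$ it gives \eqref{m3}.
\end{proof}

\begin{remark}
The norm $\|\bar z\|_\vartheta$ includes $\|(T-t)^\vartheta\p_t^2z\|_{L^2(L^2)}$, so \eqref{m1}--\eqref{m3} contain every estimate of \cite[Theorem 4.4]{LLQ}. That theorem assumes $\max\{\vartheta_0,\alpha_0-\frac12\}<\vartheta<\frac12$ and has the additional term $\|c\|_{L^2(L^2)}$ on the right sides. Both equations hold in $L^2(L^2)$, since $k*\Delta u=u-1*(q+c)\in H^1(L^2)$ and $z\in H^1(\check H^2)$. In particular, $\Delta$ may be moved under the integral in \eqref{adj}.
\end{remark}

\section{Numerical approximation}\label{S:num}
\subsection{Fully discrete scheme}
Write $\beta:=\beta_{1-\alpha_0}$ and $g:=\beta*k$. Lemma \ref{lem:k} gives $g=1+1*\beta*\rho$, whence $|g'|\le Qt^{-\alpha_0/2}\le Q\beta$ on $(0,T]$. For $u=\cS f$, we convolve $u-k*\Delta u=1*f$ with $\beta$ and differentiate. The result is the equation discretized in \cite{LLQ}:
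\begin{equation}\label{conv}
\beta*\p_tu-\Delta u-g'*\Delta u=F:=\beta*f.
\end{equation}
Let $\tau=T/N$ and $t_n=n\tau$, write $u^n=u(t_n)$ and $F^n=F(t_n)$, and put
\[
b_j:=\frac1\tau\int_{t_j}^{t_{j+1}}\beta\,dt,\qquad w_j:=\int_{t_{j-1}}^{t_j}g'\,dt,\qquad DV^n:=\sum_{m=1}^nb_{n-m}(V^m-V^{m-1}).
\]
The $b_j$ are positive and decreasing. Let $S_h\subset H^1_0$ be the piecewise linear finite element space on a quasi-uniform mesh of size $h$. As in \cite{LLQ}, we use the standard bound $\|v-I_hv\|\le Qh^2\|v\|_{\check H^2}$ for its Ritz projection $I_h$ \cite{Thomee}. The scheme determines $U^n\in S_h$, $1\le n\le N$, from $U^0=0$ and
\begin{equation}\label{scheme}
(DU^n,\chi)+\Big(\nabla U^n+\sum_{j=1}^nw_j\nabla U^{n-j},\nabla\chi\Big)=(F^n,\chi)\qquad\text{for all }\chi\in S_h.
\end{equation}

\subsection{Analysis of fully discrete scheme}

\begin{lemma}\label{lem:bar}
Let $V^n\in S_h$, with $V^0=0$, solve \eqref{scheme} with $G^n\in L^2(\Omega)$ in place of $F^n$. Suppose that finitely many functions $e_l\in L^1(L^2)$ satisfy
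\begin{equation}\label{res}
|(G^n,\chi)|\le\sum_{m=1}^nb_{n-m}\int_{t_{m-1}}^{t_m}\sum_l|(e_l(t),\chi)|\,dt\qquad\text{for all }\chi\in S_h,\ 1\le n\le N.
\end{equation}
Then $\max_n\|V^n\|\le Q\sum_l\|e_l\|_{L^1(L^2)}$.
\end{lemma}
\begin{proof}
Choose $\omega\ge0$ with $\int_0^Te^{-\omega t}|g'|\,dt\le1$, so that $\sum_j|w_j|e^{-\omega t_j}\le1$. Take an $L^2$-orthonormal basis of $S_h$ consisting of eigenfunctions of the discrete Laplacian. For a basis function $\psi$, with $(\nabla\psi,\nabla\chi)=\lambda(\psi,\chi)$ on $S_h$, set
\[
v^n:=(V^n,\psi),\qquad B^n:=e^{\omega t_n}\int_0^{t_n}\sum_l|(e_l,\psi)|\,dt.
\]
Since $B^m-B^{m-1}\ge\int_{t_{m-1}}^{t_m}\sum_l|(e_l,\psi)|\,dt$ and $B^{n-j}\le e^{-\omega t_j}B^n$, we have
\[
|(G^n,\psi)|\le DB^n,\qquad \sum_{j=1}^n|w_j|B^{n-j}\le B^n.
\]
We show by induction that $|v^n|\le B^n$, starting from $v^0=B^0=0$. We have $Dv^n=b_0v^n-\sum_{j=1}^{n-1}(b_{j-1}-b_j)v^{n-j}$, and likewise for $B^n$. So \eqref{scheme} with $\chi=\psi$ and the induction hypothesis give
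\[
(b_0+\lambda)|v^n|\le\sum_{j=1}^{n-1}(b_{j-1}-b_j)B^{n-j}+\lambda B^n+DB^n=(b_0+\lambda)B^n.
\]
The lemma follows by taking the $\ell^2$ norm over the basis and applying the inequalities of Minkowski and Bessel.
\end{proof}

\begin{theorem}\label{thm:err}
If $f\in C([0,T];L^2)$, the solution of \eqref{scheme} satisfies $\max_n\|U^n\|\le Q\max_t\|f(t)\|$. If $f\in H^1(L^2)$, $f(0)\in\check H^{2-2\gamma}$ and $u=\cS f$, then
\begin{equation}\label{err}
\max_{1\le n\le N}\|u^n-U^n\|\le Q(\tau+h^2)\big(\|f\|_{H^1(L^2)}+\|f(0)\|_{\check H^{2-2\gamma}}\big).
\end{equation}
Under the hypotheses of Theorem \ref{thm:main}, this applies to the optimal state and to the time-reversed adjoint state, each computed with its exact forcing.
\end{theorem}
\begin{proof}
For $t\in(t_{m-1},t_m)$ and $m\le n$ we have $t_n-t\ge(n-m+1)(t_m-t)$. Since $\beta(t_{n-m+1})\le b_{n-m}$, it follows that $\beta(t_n-t)\le b_{n-m}\tau^{\alpha_0}(t_m-t)^{-\alpha_0}$. Thus $F^n$ satisfies \eqref{res} with the single function $e_1$ that equals $\tau^{\alpha_0}(t_m-t)^{-\alpha_0}f(t)$ on $(t_{m-1},t_m)$. As $\|e_1\|_{L^1(L^2)}\le\frac{T}{1-\alpha_0}\max_t\|f(t)\|$, Lemma \ref{lem:bar} gives the stability.

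For the error, \eqref{S3} shows that $\p_tu$ and $\Delta u$ are continuous in $L^2$, so \eqref{conv} holds at every $t_n$. Put $\eta:=I_hu-u$. Then $V^n:=I_hu^n-U^n$ solves \eqref{scheme} with right side
\[
G^n=D\eta^n+\sum_{m=1}^n\int_{t_{m-1}}^{t_m}\Big[\beta(t_n-t)\Big(\frac{u^m-u^{m-1}}\tau-\p_tu(t)\Big)+g'(t_n-t)\big(\Delta u(t)-\Delta u^{m-1}\big)\Big]dt.
\]
Tested with $\chi$, the factors multiplying $\beta$ and $g'$ are bounded by $\int_{t_{m-1}}^{t_m}|(\p_t^2u,\chi)|\,dt$ and $\int_{t_{m-1}}^{t_m}|(\p_t\Delta u,\chi)|\,dt$, respectively. Moreover, $|g'|\le Q\beta$ and $\int_{t_{m-1}}^{t_m}\beta(t_n-t)\,dt=\tau b_{n-m}$. Hence \eqref{res} holds with
\[
e_1=\p_t\eta,\qquad e_2=\tau\p_t^2u,\qquad e_3=Q\tau\p_t\Delta u.
\]
Since $\|\eta^n\|\le\|\p_t\eta\|_{L^1(L^2)}\le Qh^2\|\p_tu\|_{L^1(\check H^2)}$, Lemma \ref{lem:bar} gives $\|u^n-U^n\|\le Q(\tau+h^2)\|u\|_\vartheta$. Now \eqref{err} follows from \eqref{S3}. Its hypotheses were verified for the forcings of the state and the adjoint in the proof of Theorem \ref{thm:main}.
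\end{proof}

\begin{remark}
With $H^1_0$ in place of $S_h$, the basis $\{\phi_i\}$ and $\eta=0$, the same proof gives stability and the error $O(\tau)$ for the time-discrete scheme of \cite{LLQ}, under the same hypotheses on $f$.
\end{remark}

\section{Concluding remarks}\label{S:con}
The variable exponent enters the analysis only through Lemma \ref{lem:k}. All the results therefore hold for every kernel $k=\beta_{\alpha_0}+1*\rho$ with $0<\alpha_0<1$ and $|\rho|\le Qt^{\alpha_0/2-1}$, and Theorem \ref{thm:L2} needs only $\rho\in L^1(0,T)$. Like the error estimate of \cite{LLQ}, Theorem \ref{thm:err} treats each equation with its exact forcing. The coupled discrete optimality system, which is simulated in \cite[\S6]{LLQ}, is not analyzed here.

\end{document}
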